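\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Assumption}[theorem]{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dpp}{d\,|\tfrac1p-\tfrac12|}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step (#1):} \emph{#2}}

\begin{document}
\title[Backward uniqueness and controllability in $\mathrm{L}^p$]{Backward uniqueness and approximate controllability of non-autonomous heat inclusions in $\mathrm{L}^p$ of a cube: the sharp range of $p$}
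\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the exponents $p\in(1,\infty)$ for which the Dirichlet heat equation in $\mathrm{L}^p(\Omega)$ keeps backward uniqueness under all perturbations of linear growth, including nonlocal and time dependent ones. If $\Omega$ is a cube in $\mathbb{R}^d$, or a smooth bounded domain with $d\le6$, the inequality $\|y_t-\Delta y\|_p\le L\|y\|_p$ has backward uniqueness if and only if $d|1/p-1/2|\le3/2$. With $s\in[0,1]$ derivatives on the right hand side, the condition $d|1/p-1/2|\le3/2-s$ is necessary, and on the cube it is sufficient when $d\le2$ or $s\le(d+3)/(2d+2)$. For $d\ge2$, backward H\"older stability on the cube for $p=2d/(d-1)$ and all $s<1$ is equivalent to the Bochner--Riesz conjecture in $\mathbb{R}^d$. Next, for a compact evolution family on a separable reflexive Banach space, we give a necessary and sufficient condition for the approximate controllability of all convex valued, upper hemicontinuous inclusions with a given linear growth rate, bounded impulses and a bounded dependence on the past. Finally, we consider an approximately controllable heat equation on the above domains, controlled during a time window that closes before the final time. It stays approximately controllable under all such perturbations that are bounded during the window if and only if $d|1/p-1/2|\le3/2$.
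\end{abstract}
\keywords{Approximate controllability, backward uniqueness, impulsive functional differential inclusion, evolution family, Bochner--Riesz means}
\subjclass[2020]{93B05, 35K90, 34G25, 35A02, 42B15}
\maketitle

\section{Introduction}\label{intro}
Impulses describe events that are very short on the time scale of a process, delays describe its dependence on the past, and inclusions describe forces that are known only through a bound. When the underlying equation is parabolic, its smoothing effect rules out exact controllability. One asks instead for approximate controllability, that is, for a dense set of reachable states.

This property is usually transferred from the linear part of the system by a fixed point argument, see \cite{Na,Ma}, and \cite{JAM} for recent work. Arora, Mohan and Dabas \cite{AMD} did so for non-autonomous impulsive inclusions with infinite delay in reflexive Banach spaces. They stressed that Hilbert space arguments cannot be copied in that setting, and applied their theorem to a heat equation in $\rL^p(0,\pi)$. Their nonlinear term is dominated by an integrable function of time, and then the conclusion does not depend on $p$. This leaves two questions. Can the bound be relaxed to linear growth? Does the geometry of the Banach space affect the answer, or only the proof?

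Both questions lead to backward uniqueness. Once the control is switched off, the uncontrolled evolution must have dense range. By duality, one needs to know that no nonzero solution of
\begin{equation}\label{ineq}
\|y'(t)+\cA y(t)\|_{\X}\le L\|y(t)\|_{\Y}
\end{equation}
reaches zero in finite time. In a Hilbert space, with $\cA$ positive self-adjoint and $\Y=\mathrm{D}(\cA^{1/2})$, this is the theorem of Lions and Malgrange \cite{LM}. It was developed in \cite{AN2,BT,Ku}, and Bardos and Tartar \cite{BT} related it to the density of the range. For the Laplacian in $\X=\Y=\rL^p$ of a bounded domain, the Hilbert space theorem and Sobolev embedding cover the range $\dpp\le1$. Analytic semigroups are injective on every Banach space (see \cite{CJ}), which settles linear perturbations that do not depend on time. The results of \cite{EV,KT,KX} concern multiplication by potentials, and the counterexamples of \cite{Mi,DP} use rough principal coefficients. To our knowledge, the set of exponents $p$ for which \eqref{ineq} has backward uniqueness has not been determined.

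In this work, we take for $-\cA$ the Dirichlet Laplacian on $\X=\rL^p(\Omega)$, $1<p<\infty$, and $\Y=\mathrm{D}(\cA^{s/2})$, $0\le s\le1$. Our main result, Theorem \ref{main}, contains the following statements.
\begin{itemize}
\item Let $s=0$, and let $\Omega$ be a cube of any dimension $d$, or a smooth bounded domain with $d\le6$. Then backward uniqueness holds if and only if
\begin{equation}\label{range}
\dpp\le\tfrac32 .
\end{equation}
This means all $p$ if $d\le3$, and $\frac{2d}{d+3}\le p\le\frac{2d}{d-3}$ if $d\ge4$.
\item On a square, the Lions--Malgrange theorem ($s=1$) holds in $\rL^p$ if and only if $\frac43\le p\le4$.
\item On a cube, backward H\"older stability holds for $s<1-\overline\beta_p$ and fails for $s>1-\overline\beta_p$, where $\overline\beta_p$ is the critical Bochner--Riesz index of $\rL^p(\R^d)$.
\end{itemize}
The perturbations in our counterexamples are nonlocal in space, which an abstract growth hypothesis allows.

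Several ideas in the proofs come from earlier work. Using the resolvent on a line from which a segment has been removed goes back to Agmon and Nirenberg \cite{AN1}. The link between resolvent bounds, Fourier restriction and unique continuation is due to Kenig, Ruiz and Sogge \cite{KRS}. Passing a solution through modes of increasing frequency is the method of Pli\'s \cite{Pl} and Miller \cite{Mi}. Here we prove a Carleman estimate in the supremum norm that is valid in every Banach space, and we build the modes from the growth of the resolvent in $\rL^p$.

We apply these results to the inclusion
\begin{equation}\label{sys}
\left\{
\begin{aligned}
x'(t)&\in\mathrm{A}(t)x(t)+\mathbf{1}_{J_0}(t)\rB u(t)+\rF(t,x(t),x_t),\quad t\in J=[0,T],\ t\ne\tau_k,\\
x(\tau_k^+)&=x(\tau_k)+I_k(x(\tau_k)),\quad k=1,\dots,m,\\
x_0&=\phi\in\mathcal{B},
\end{aligned}
\right.
\end{equation}
in a separable reflexive Banach space $\X$. Here $0<\tau_1<\dots<\tau_m<T$, $x_t=x(t+\cdot)$ is the history, and $J_0\subset J$ is the interval on which the control acts. The operator $\rB$ is bounded from a separable Hilbert space $\mathbb{U}$ to $\X$. We characterize when all such inclusions with a given linear growth rate are approximately controllable (Theorem \ref{dual}). For the heat equation on the above domains, in the range \eqref{range}, the bound on $\rF$ imposed in \cite{AMD} is then needed only on $J_0$, however short, and not at all if $\rB$ has dense range. Outside this range, and if $J_0$ ends before $T$, an arbitrarily small linear term of rank one destroys approximate controllability (Theorem \ref{appl}).

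The paper is organized as follows. Section \ref{pre} collects preliminary results. Section \ref{sec3} gives the criterion for backward uniqueness in Banach spaces. In section \ref{sec4}, we verify it in $\rL^p$, construct the counterexamples and prove the main theorem. Section \ref{sec5} treats the inclusion \eqref{sys}, and section \ref{sec6} applies the results to the heat equation.

\section{Preliminaries}\label{pre}
We write $\|\cdot\|_p$ for the norm of $\rL^p$, $p'$ for the conjugate exponent, and $c,C$ for positive constants that may change from line to line. Real spaces are complexified when resolvents are used. In the next two subsections, $\X$ is real, separable and reflexive.

\subsection{Multi-valued map}
A multi-valued map $\Gamma$ with values in $\X$ is \emph{upper hemicontinuous} if $z\mapsto\sup\langle\Gamma(z),x^*\rangle$ is upper semicontinuous for each $x^*\in\X^*$. We use the following fixed point theorem.

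\begin{theorem}[\cite{Gl}]\label{fix}
Let $\mathcal{K}$ be a nonempty compact convex subset of a locally convex Hausdorff space. Every map $\Gamma:\mathcal{K}\multimap\mathcal{K}$ with nonempty convex values and closed graph has a fixed point.
\end{theorem}

We also need three standard facts, which apply to $\X^*$ as well (see \cite{AC,DU}).
\begin{enumerate}
\item[(P1)] For a nonnegative $b\in\rL^1(J)$, the set $\{f:\|f(t)\|\le b(t)\text{ a.e.}\}$ is compact and metrizable in the weak topology of $\rL^1(J;\X)$.
\item[(P2)] Let $f_n\rightharpoonup f$ in $\rL^1(J;\X)$, and let the sets $G(t)$ be closed and convex. Suppose that for a.e.\ $t$ and all $x^*$ we have $\limsup_n\langle f_n(t),x^*\rangle\le\sup\langle G(t),x^*\rangle$. Then $f(t)\in G(t)$ a.e., by Mazur's lemma.
\item[(P3)] For $x\in\rL^1(J;\X)$ there is a measurable $j:J\to\X^*$ with $\|j(t)\|\le1$ and $\langle x(t),j(t)\rangle=\|x(t)\|$ a.e. Indeed, any norming functional of $x$ in $\rL^1(J;\X)^*=\rL^\infty(J;\X^*)$ has these properties.
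\end{enumerate}

\subsection{Evolution family and phase space}
The operators $\mathrm{A}(t)$ enter only through a strongly continuous evolution family $\rU(t,r)$, $0\le r\le t\le T$, with $\|\rU(t,r)\|\le C_0$. We assume that $\rU(t,r)$ is compact for $t>r$. This holds under the hypotheses (R1)--(R4) of \cite{AMD}. For $\zeta\in\X^*$ and $g\in\rL^1(J;\X^*)$, the \emph{adjoint state} is
\begin{equation}\label{adj}
\psi(t)=\rU(T,t)^*\zeta+\int_t^T\rU(r,t)^*g(r)\dd r .
\end{equation}
It is weakly continuous, hence bounded and measurable. The first assertion of the next lemma is in \cite[Section 3]{AMD}.

\begin{lem}\label{comp}
Let $f_n\rightharpoonup f$ in $\rL^1(J;\X)$ and $g_n\rightharpoonup g$ in $\rL^1(J;\X^*)$ be integrably bounded sequences, and let $\zeta_n\rightharpoonup\zeta$. Then $v_n(t)=\int_0^t\rU(t,r)f_n(r)\dd r$ converges uniformly to $\int_0^t\rU(t,r)f(r)\dd r$, and $\psi_n(t)\to\psi(t)$ in norm for every $t<T$.
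\end{lem}
\begin{proof}
Both sequences converge weakly at each $t$. Up to errors that tend to zero with $\delta$, uniformly in $n$, we have
\[
\psi_n(t)\approx\rU(t+\delta,t)^*\psi_n(t+\delta),\qquad v_n(t')\approx\rU(t',t-\delta)v_n(t-\delta)\quad(|t'-t|\le\delta).
\]
Hence $\{\psi_n(t)\}$ and $\{v_n(t)\}$ are relatively compact. Strong continuity of $\rU(\cdot,t-\delta)$ is uniform on the relatively compact set $\{v_n(t-\delta)\}$, so $(v_n)$ is equicontinuous at each $t>0$. Equicontinuity at $0$ follows from the integrable bound.
\end{proof}

Let $\mathrm{PC}(J;\X)$ be the space of functions that are continuous away from the points $\tau_k$, and left continuous with right limits at these points. The phase space $\mathcal{B}$ is a seminormed space of functions $(-\infty,0]\to\X$. As in \cite{AMD}, we assume that if $x_0\in\mathcal{B}$ and $x|_J\in\mathrm{PC}(J;\X)$, then $x_t\in\mathcal{B}$ for $t\in J$ and
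\begin{equation}\label{phase}
\|x_t\|_{\mathcal{B}}\le C\Big(\|x_0\|_{\mathcal{B}}+\sup_{0\le r\le t}\|x(r)\|\Big).
\end{equation}

\subsection{Resolvent of the Laplacian}
For $1<p<\infty$ and $0<\theta\le\pi$, set
\[
Q_p(\theta)=\|(-\Delta-e^{i\theta})^{-1}\|_{\mathcal{L}(\rL^p(\R^d))},\qquad\delta_p=\max\{0,\ \dpp-\tfrac12\}.
\]
By dilation and complex conjugation, $(-\Delta-z)^{-1}$ has norm $|z|^{-1}Q_p(|\arg z|)$. By duality and interpolation, $Q_p=Q_{p'}\ge Q_2\ge\max\{1,\theta^{-1}\}$, and $Q_p$ is nondecreasing in $|\frac1p-\frac12|$. The Phragm\'en--Lindel\"of principle, applied to $z(-\Delta-z)^{-1}$ in the sector $|\arg z|\ge\theta$, shows that $Q_p$ is nonincreasing in $\theta$.

\begin{theorem}[{\cite[Proposition 1.3, Theorem 1.4 and Remark 2]{KL}}]\label{KL}
We always have $Q_p(\theta)\ge c\,\theta^{-1-\delta_p}$. The bound $Q_p(\theta)\le C\theta^{-1-\delta_p}$ holds if $d=1$, if $d=2$ and $p>4$, and if $d\ge3$ and $p\ge\frac{2(d+1)}{d-1}$.
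\end{theorem}

\begin{lem}\label{upper}
Let $0\le s\le1$ and $\dpp\le\frac32-s$. If $d\le2$ or $s\le\frac{d+3}{2d+2}$, then
\begin{equation}\label{Qup}
Q_p(\theta)\le C\theta^{s-2}|\log\theta|^{1/4},\qquad 0<\theta\le\tfrac12 .
\end{equation}
\end{lem}
\begin{proof}
First let $d=2$ and $p=4$. By a theorem of C\'ordoba \cite{Co}, for smooth $\varphi$ supported in $[-1,1]$ and $0<h\le\frac12$, the Fourier multiplier $\varphi((|\eta|-1)/h)$ has norm at most $C|\log h|^{1/4}$ on $\rL^4(\R^2)$. By the Banach--Steinhaus theorem, $C$ is uniform on bounded sets of test functions $\varphi$. A dyadic partition of unity writes $(|\eta|^2-e^{i\theta})^{-1}$ as a Mikhlin multiplier, uniformly in $\theta$, plus the terms $h^{-1}\varphi_h((|\eta|-1)/h)$ with $h=2^j\theta\le\frac12$, $j\ge0$, and $\varphi_h$ in a bounded set. Hence $Q_4(\theta)\le C\theta^{-1}|\log\theta|^{1/4}$.

For $d=1$, \eqref{Qup} follows from Theorem \ref{KL}. For $d\ge2$, let $q=\max\{p,p',q_d\}$, where $q_2=4$ and $q_d=\frac{2(d+1)}{d-1}$ for $d\ge3$. The hypotheses give $\delta_q\le1-s$. Since $Q_p\le Q_q$, Theorem \ref{KL} and the first paragraph give \eqref{Qup}.
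\end{proof}

Let $\underline\beta_p$ and $\overline\beta_p$ be the lower and upper limits of $\log(\theta Q_p(\theta))/\log(1/\theta)$ as $\theta\to0$. Then $\delta_p\le\underline\beta_p\le\overline\beta_p$.

\begin{lem}\label{BR}
The number $\overline\beta_p$ is the infimum of those $\alpha>0$ for which $(1-|\eta|^2)_+^\alpha$ is a Fourier multiplier on $\rL^p(\R^d)$.
\end{lem}
\begin{proof}
For $\lambda\ge0$, $\lambda\ne1$, we have
\[
\frac1{\lambda-e^{i\theta}}=(\alpha+1)\int_0^\infty\frac{t^\alpha(1-\lambda/t)_+^\alpha}{(t-e^{i\theta})^{\alpha+2}}\dd t,\qquad
(1-\lambda)_+^\alpha=\frac1{2\pi i}\int_{|z|=1}\frac{(1-z)^\alpha}{z-\lambda}\dd z .
\]
Put $\lambda=|\eta|^2$. If the multiplier of order $\alpha$ is bounded, the first formula gives $Q_p(\theta)\le C\theta^{-1-\alpha}$. The second formula bounds its norm by $C\int_0^\pi\theta^\alpha Q_p(\theta)\dd\theta$, which is finite for $\alpha>\overline\beta_p$.
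\end{proof}

Thus the \emph{Bochner--Riesz conjecture} in $\R^d$, $d\ge2$, states that $\overline\beta_p=\delta_p$ for all $p$. By interpolation and duality, it is equivalent to $\overline\beta_{2d/(d-1)}=0$.

Throughout, $\Omega\subset\R^d$ is an open cube or a smooth bounded domain. Let $\cA=-\Delta$ with Dirichlet conditions on $\rL^p(\Omega)$. It is sectorial and invertible, and $e^{-t\cA}$ is compact and analytic. Its fractional powers satisfy the moment inequality: for $0\le a_0<a_1$ and $0\le\vartheta\le1$,
\begin{equation}\label{mom}
\|\cA^{(1-\vartheta)a_0+\vartheta a_1}v\|_p\le C\|\cA^{a_0}v\|_p^{1-\vartheta}\|\cA^{a_1}v\|_p^{\vartheta}.
\end{equation}
On a cube, odd periodic extension and de Leeuw's transference theorem \cite{dL} give
\begin{equation}\label{trans}
\|(\cA-z)^{-1}\|_{\mathcal{L}(\rL^p(\Omega))}\le|z|^{-1}Q_p(|\arg z|).
\end{equation}
On smooth domains we use the spectral projections $\Pi_k=\mathbf{1}_{[k,k+1)}(\cA^{1/2})$.

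\begin{theorem}[\cite{SS}]\label{SS}
Let $\Omega$ be smooth. Then $\|\Pi_kv\|_q\le C(1+k)^{d(1/2-1/q)-1/2}\|v\|_2$ for $q\ge8$ if $d=2$, for $q\ge5$ if $d=3$, and for $q\ge4$ if $d\ge4$.
\end{theorem}

\section{Backward uniqueness in Banach spaces}\label{sec3}
In this section, $-\cA$ generates a $\mathrm{C}_0$-semigroup on an arbitrary complex Banach space $\X$. The Banach space $\Y$ satisfies $\mathrm{D}(\cA)\hookrightarrow\Y\hookrightarrow\X$, and the semigroup restricts to a $\mathrm{C}_0$-semigroup on $\Y$.

\begin{Def}
A \emph{solution} of \eqref{ineq} on $[0,T]$ is a mild solution $y\in\mathrm{C}([0,T];\Y)$ of $y'+\cA y=f$, where $f$ is strongly measurable and $\|f(t)\|_\X\le L\|y(t)\|_\Y$ a.e. \emph{Backward uniqueness} means that, for all $L,T>0$, a solution with $y(T)=0$ vanishes identically. \emph{H\"older stability} means that for all $L>0$ and $0<\bar t<T$ there are $C>0$ and $\vartheta\in(0,1)$ such that every solution satisfies
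\[
\|y(\bar t)\|_\X\le C\Big(\max_{[0,T]}\|y\|_\X\Big)^{1-\vartheta}\|y(T)\|_\X^{\vartheta}.
\]
\end{Def}

For $\Lambda,h,W>0$, put
\begin{align*}
\rho(\Lambda,h)&=\sup\big\{\|(\cA-z)^{-1}\|_{\mathcal{L}(\X,\Y)}:\ |z-\Lambda|\le5h,\ |\operatorname{Im}z|\ge h/2\big\},\\
\cR(\Lambda,W)&=\sum_{j\ge0}\rho(\Lambda,2^jW),
\end{align*}
with $\rho=\infty$ if one of these points $z$ belongs to the spectrum.

\begin{Def}
An interval $I=[\Lambda_1,\Lambda_2]\subset(0,\infty)$ is an \emph{$\varepsilon$-barrier} if there is a function $w:I\to(0,\infty)$, with Lipschitz constant at most $\varepsilon$, such that
\[
\int_I\frac{\mathrm{d}\Lambda}{w(\Lambda)^2}\ge\frac1\varepsilon,\qquad\cR(\Lambda,w(\Lambda))\le\varepsilon\quad\text{for all }\Lambda\in I .
\]
\end{Def}

\begin{lem}\label{unc}
There is an absolute constant $c_0\ge1$ with the following property. Let $v\in\mathrm{C}(\R;\Y)$ and $g\in\rL^\infty(\R;\X)$ have compact support, and let $v'+(\cA-\Lambda)v=g$ in the mild sense. If $\cR(\Lambda,W)<\infty$, then
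\[
\|v\|_{\rL^\infty(\R;\Y)}\le c_0W\|v\|_{\rL^1(\R;\Y)}+c_0\cR(\Lambda,W)\|g\|_{\rL^\infty(\R;\X)}.
\]
\end{lem}
\begin{proof}
Integrating the equation for $e^{-i\sigma t}v$ over $\R$ gives $\hat v(\sigma)\in\mathrm{D}(\cA)$ and $(\cA-\Lambda+i\sigma)\hat v(\sigma)=\hat g(\sigma)$. Fix $\chi\in\mathrm{C}_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and let $S_h$ be the Fourier multiplier $\chi(\sigma/h)$ in time. Then $\|S_Wv(t)\|_\Y\le CW\|v\|_{\rL^1(\R;\Y)}$, and $S_hv\to v$ uniformly as $h\to\infty$.

For $h=2^jW$, we have $(S_{2h}-S_h)v=k_h*g$, where
\[
\hat k_h(\sigma)=\big(\chi(\sigma/2h)-\chi(\sigma/h)\big)(\cA-\Lambda+i\sigma)^{-1}.
\]
This function is supported in $h\le|\sigma|\le4h$. Cauchy's estimates on discs of radius $h/2$ bound its $n$th derivative in $\mathcal{L}(\X,\Y)$ by $C\rho(\Lambda,h)h^{-n}$ for $n\le2$. Therefore $\|k_h(t)\|\le C\rho(\Lambda,h)\,h\,(1+h|t|)^{-2}$, and $\|k_h\|_{\rL^1}\le C\rho(\Lambda,h)$. Summing over $j$ proves the lemma.
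\end{proof}

\begin{theorem}\label{abs}
Let $L,T>0$. There is $\varepsilon>0$, and for each $\bar t\in(0,T)$ there is $C>0$, such that
\begin{equation}\label{three}
\|y(\bar t)\|_\Y\le Ce^{-\Lambda_1\bar t/2}\max_{[0,T]}\|y\|_\X+Ce^{\Lambda_2(T+1)}\|y(T)\|_\X
\end{equation}
for every $\varepsilon$-barrier $[\Lambda_1,\Lambda_2]$ and every solution of \eqref{ineq}. Consequently:
\begin{enumerate}
\item[(i)] if for each $\varepsilon>0$ there are $\varepsilon$-barriers with $\Lambda_1$ arbitrarily large, then backward uniqueness holds;
\item[(ii)] if for each $\varepsilon>0$ the interval $[\lambda,2\lambda]$ is an $\varepsilon$-barrier for all large $\lambda$, then H\"older stability holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M=40c_0$. Choose $\varepsilon$ so that $\varepsilon M^2(T+1)\le1$ and $4c_0L\varepsilon\le1$. In particular $\varepsilon M\le\frac12$.

\step{1}{The weight.} Solve
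\[
\Phi''=M^2w(\Phi')^2,\qquad\Phi(0)=0,\quad\Phi'(0)=\Lambda_1 .
\]
The function $\Phi'$ needs time $M^{-2}\int_Iw^{-2}\ge T+1$ to cross $I$. So $\Phi$ is defined and convex on $[0,T+1]$, with $\Phi'\in I$. Given $t^*\in[0,T+1]$, put
\[
\Lambda=\Phi'(t^*),\qquad W=w(\Lambda),\qquad E(t)=\Phi(t)-\Phi(t^*)-\Lambda(t-t^*)\ge0 .
\]
As long as $|E'|\le MW$, the Lipschitz bound gives $w(\Phi')\ge W/2$, so that $E''\ge M^2W^2/4$. Hence $|E'(t)|\ge MW$ for $|t-t^*|\ge4/(MW)$, and
\begin{equation}\label{gauss}
\int_0^{T+1}e^{-E(t)}\dd t\le\frac{10}{MW}=\frac1{4c_0W}.
\end{equation}

\step{2}{The Carleman estimate.} Extend $y$ to $[T,T+1]$ by the semigroup. Take a smooth function $\chi_1$, supported in $[0,T+1]$ and equal to $1$ on $[\bar t/2,T]$. Then $\tilde y=\chi_1y$ solves $\tilde y'+\cA\tilde y=\tilde f$, where $\|\tilde f\|_\X\le L\|\tilde y\|_\Y+\|\chi_1'y\|_\X$.

Let $t^*$ be a point where $e^\Phi\|\tilde y\|_\Y$ attains its maximum $N$. Since $\Phi-E$ is affine with slope $\Lambda$, Lemma \ref{unc} applies to $v=e^{\Phi-E}\tilde y$ and $g=e^{\Phi-E}\tilde f$. We have $\|v(t^*)\|_\Y=N$ and $\|v\|_\Y\le Ne^{-E}$. By \eqref{gauss},
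\[
N\le\tfrac14N+c_0\varepsilon\big(LN+\max e^\Phi\|\chi_1'y\|_\X\big).
\]
Therefore
\[
e^{\Phi(\bar t)}\|y(\bar t)\|_\Y\le N\le Ce^{\Phi(\bar t/2)}\max_{[0,T]}\|y\|_\X+Ce^{\Phi(T+1)}\|y(T)\|_\X .
\]
As $\Lambda_1\le\Phi'\le\Lambda_2$, this gives \eqref{three}.

\step{3}{The consequences.} For (i), let $\Lambda_1\to\infty$. In case (ii), \eqref{three} holds with $\Lambda_1=\lambda$ and $\Lambda_2=2\lambda$ for all large $\lambda$. With $\|y(\bar t)\|_\X$ on the left and a larger $C$, it holds for all $\lambda\ge0$. If $y(T)\ne0$, we choose $\lambda$ so that the two terms on the right are equal. If $y(T)=0$, we use (i).
\end{proof}

\section{Backward uniqueness for the heat equation in $\rL^p$}\label{sec4}
We now take $\X=\rL^p(\Omega)$, $\cA=-\Delta$ and $\Y=\mathrm{D}(\cA^{s/2})$ with the norm $\|\cA^{s/2}\cdot\|_p$, where $1<p<\infty$ and $0\le s\le1$.

\subsection{Existence of barriers}
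\begin{lem}\label{bar}
The hypothesis of Theorem \ref{abs}(i) holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\Omega$ is a cube and \eqref{Qup} holds;
\item[(b)] $\Omega$ is a cube and $s<1-\underline\beta_p$;
\item[(c)] $\Omega$ is smooth, $2\le d\le6$, $s=0$ and \eqref{range} holds.
\end{enumerate}
If $\Omega$ is a cube and $s<1-\overline\beta_p$, the hypothesis of Theorem \ref{abs}(ii) holds.
\end{lem}
\begin{proof}
Let $z$ be as in the definition of $\rho(\Lambda,h)$, and put $H=\max\{\Lambda,h\}$. Then $H/11\le|z|\le6H$ and $|\arg z|\ge h/(12H)$. On a cube, \eqref{mom} and \eqref{trans} give $\|(\cA-z)^{-1}\|_{\mathcal{L}(\X,\Y)}\le C|z|^{s/2-1}Q_p(|\arg z|)$. The terms with $h>\Lambda$ form a geometric series, so
\begin{equation}\label{Rb}
\cR(\Lambda,W)\le C\Lambda^{s/2-1}\Big(1+\sum_{j\ge0,\ 2^jW\le\Lambda}Q_p\Big(\frac{2^jW}{12\Lambda}\Big)\Big).
\end{equation}

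(a) Take $w(\Lambda)=(\Lambda\log\Lambda)^{1/2}$. Then $w'\to0$ and $\int^\infty w^{-2}=\infty$. By \eqref{Qup} and \eqref{Rb}, $\cR(\Lambda,w(\Lambda))\le C(\log\Lambda)^{s/2-3/4}\to0$. So every large $\Lambda_1$ is the left end point of an $\varepsilon$-barrier.

(b) Choose $\underline\beta_p<\alpha<1-s$ and $0<\kappa_0<1-s-\alpha$. There are arbitrarily small $\theta$ with $Q_p(\theta)\le\theta^{-1-\alpha}$. For such $\theta$, let $\lambda=\theta^{\kappa_0-2}$ and $w(\Lambda)=12\theta\Lambda$ on $[\lambda,2\lambda]$. The Lipschitz constant of $w$ is $12\theta$, and $\int_\lambda^{2\lambda}w^{-2}=\theta^{-\kappa_0}/288$. By \eqref{Rb} and the monotonicity of $Q_p$,
\[
\cR(\Lambda,w(\Lambda))\le C\theta^{1-s-\alpha-\kappa_0}|\log\theta| .
\]
Hence $[\lambda,2\lambda]$ is an $\varepsilon$-barrier when $\theta$ is small. If $s<1-\overline\beta_p$, we take $\alpha>\overline\beta_p$. Then every small $\theta$ can be used, which proves the last assertion.

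(c) By duality, it is enough to bound the resolvent for $p\ge2$. Apply Theorem \ref{SS} with a large $q\ge p$ if $d\le3$, and with $q=\frac{2d}{d-3}\ge4$ if $4\le d\le6$. Since $\Omega$ is bounded, we get $\|\Pi_kv\|_p\le C(1+k)\|\Pi_kv\|_2$. Let $h\ge\Lambda^{1/2}\ge1$. The distance from $z$ to $[k^2,(k+1)^2]$ is then at least $c(h+|k^2-\Lambda|)$. The Cauchy--Schwarz inequality and $\|v\|_2\le C\|v\|_p$ give
\[
\rho(\Lambda,h)^2\le C\sum_{k\ge0}\frac{(1+k)^2}{(h+|k^2-\Lambda|)^2}\le C\Big(\frac{\Lambda^{1/2}}h+\frac1{h^{1/2}}\Big).
\]
The two terms come from $k\le2\Lambda^{1/2}$ and $k>2\Lambda^{1/2}$, respectively. With $w$ as in (a), we obtain $\cR(\Lambda,w(\Lambda))\le C(\log\Lambda)^{-1/4}$, and we conclude as there.
\end{proof}

\subsection{Solutions with prescribed decay}
Fix $\alpha>1-s$ and a ball $D$ with $\overline D\subset\Omega$. Choose $\kappa\in(0,\frac1{10}]$ so that
\begin{equation}\label{kap}
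(17+7\alpha)\kappa\le s+\alpha-1 .
\end{equation}
We call $\mu\ge1$ \emph{admissible} if $Q_p(\theta)\ge\theta^{-1-\alpha}$ for some $\theta\in[\mu^{-1+6\kappa},\mu^{-1+7\kappa}]$. Constants in this subsection may depend on $\Omega,D,p,s,\alpha,\kappa$ and on the number of derivatives, but not on $\mu$. The space variable is $\xi$.

\begin{lem}\label{block}
For each sufficiently large admissible $\mu$, there is a real function $v\in\mathrm{C}_c^\infty(\R\times\R^d)$, supported in $\{|t|\le\mu^{-1-5\kappa},\ |\xi|\le\mu^{-5\kappa}\}$, such that
\begin{gather}
\|\partial_t^j\partial_\xi^\nu v(t)\|_p\le C\mu^{2j+|\nu|},\qquad\|(\partial_t-\Delta-\mu^2)v(t)\|_p\le C\mu^{s-8\kappa}\quad\text{for all }t,\label{b1}\\
\|v(t)\|_p\ge\tfrac12,\qquad\|\Delta v(t)\|_p\ge\tfrac12\mu^2\quad\text{for }|t|\le\mu^{-1-8\kappa}.\label{b2}
\end{gather}
\end{lem}
\begin{proof}
Take $\theta$ as in the definition of admissibility. Put $h=\tan\theta$, $\ell=\mu^{1-5\kappa}/(d+2)$ and $P=\partial_t-\Delta-1$. Then $c\mu^\kappa\le h\ell\le\mu^{2\kappa}$. The multiplier $(ih+|\eta|^2-1)^{-1}$ has norm $Q_p(\theta)\cos\theta\ge\frac12\theta^{-1-\alpha}$ on $\rL^p(\R^d)$.

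\step{1}{A kernel localized in space and time.} Fix $b\in\mathrm{C}_c^\infty(\frac12,2)$ with $b(1)=1$, and $\chi\in\mathrm{C}_c^\infty(\R^d)$ with $\chi=1$ for $|\eta|\le2$. Define $k(t,\xi)$ by its space-time Fourier transform
\[
\hat k(\sigma,\eta)=\frac{b(\sigma/h)\chi(\eta)}{h\,(i\sigma+|\eta|^2-1)} .
\]
Then $Pk=\check b(ht)\check\chi(\xi)$. The derivatives of $\hat k$ of order $n$ are $O(h^{-2-n})$, and its support is bounded and has measure $O(h)$. Hence every derivative of $k$ is $O(h^{-1}(1+h|t|+h|\xi|)^{-N})$ for every $N$.

Let $k_0(t,\xi)=\chi_0(t/\ell,\xi/\ell)k(t,\xi)$, where $\chi_0$ is smooth, supported in the unit ball and equal to $1$ near the origin. Since $h\ell\ge c\mu^\kappa$ and $h^{-1}\le\mu$, we have for every $N$
\begin{equation}\label{neg}
\|\partial_t^j\partial_\xi^\nu(k-k_0)(t)\|_1\le C_N\,\mu^{-N}(1+t^2)^{-1}.
\end{equation}

\step{2}{The kernel is large at some time.} Let $q=h\int k_0(t)e^{-iht}\dd t$. With $k$ in place of $k_0$, this function would have Fourier transform $\chi(\eta)(ih+|\eta|^2-1)^{-1}$. The remaining part $(1-\chi(\eta))(ih+|\eta|^2-1)^{-1}$ is a Mikhlin multiplier, uniformly in $h$. So, by \eqref{neg}, convolution with $q$ has norm at least $c\theta^{-1-\alpha}$ on $\rL^p$.

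The function $q$ is supported in $|\xi|\le\ell$. If a function is split along a grid of cubes of side $\ell$, the convolutions of its pieces with $q$ have bounded overlap. Hence there is $f$, supported in $[-\ell/2,\ell/2]^d$, with $\|f\|_p=1$ and $\|q*f\|_p\ge c\theta^{-1-\alpha}$. By \eqref{kap},
\[
\max_t\|k_0(t)*f\|_p\ge\frac{c\,\theta^{-1-\alpha}}{2h\ell}\ge c\mu^{(1-7\kappa)(1+\alpha)-2\kappa}\ge c\mu^{2-s+8\kappa}.
\]
By \eqref{neg}, the real or the imaginary part $V(t)$ of $k(t)*f$ satisfies
\[
\mathsf{m}:=\max_t\|V(t)\|_p\ge c\mu^{2-s+8\kappa},
\]
and the maximum is attained at some $t^*$ with $|t^*|\le\ell$.

\step{3}{Rescaling.} The space-time spectrum of $V$ lies in the product of $[-2h,2h]$ and a fixed ball. Bernstein's inequality gives $\|\partial_t^j\partial_\xi^\nu V(t)\|_p\le Ch^j\mathsf{m}$. Also $\|PV(t)\|_p\le C$. For $|t-t^*|\le\mu^{1-8\kappa}$, it follows that
\[
\|V(t)-V(t^*)\|_p\le C\mu^{-\kappa}\mathsf{m},\qquad\|\Delta V(t)+V(t)\|_p=\|\partial_tV(t)-PV(t)\|_p\le Ch\mathsf{m}+C .
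\]
So $\|V(t)\|_p$ and $\|\Delta V(t)\|_p$ are at least $\frac34\mathsf{m}$ at these times. Define $V_0$ like $V$, with $k_0$ in place of $k$, and set
\[
v(t,\xi)=\mathsf{m}^{-1}\mu^{d/p}V_0(t^*+\mu^2t,\mu\xi).
\]
This function has the required support. The estimates for $V$, together with \eqref{neg} and $\mu^2/\mathsf{m}\le C\mu^{s-8\kappa}$, give \eqref{b1} and \eqref{b2}.
\end{proof}

\begin{lem}\label{glue}
There is $\mu_*$ with the following property. Let $\Phi\in\mathrm{C}^2([0,T_0))$ with $\Phi'=\mu(t)^2$. Suppose that $\mu(t)\ge\mu_*$ is admissible and that $0\le\Phi''(t)\le\mu(t)^{2+2\kappa}$, for all $t$. Then there is a real smooth function $y$ on $[0,T_0)\times\Omega$, with $y(t)$ supported in a fixed compact subset of $D$, such that
\begin{gather}
\|y(t)\|_p\ge\tfrac12e^{-\Phi(t)},\qquad\|\partial_t^j\partial_\xi^\nu y(t)\|_p\le C\mu(t)^{2j+|\nu|+3\kappa}e^{-\Phi(t)},\label{g1}\\
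\|(\partial_t-\Delta)y(t)\|_p\le\mu(t)^{-\kappa}\|\cA^{s/2}y(t)\|_p .\label{g2}
\end{gather}
The constants $\mu_*$ and $C$ do not depend on $\Phi$ or $T_0$.
\end{lem}
\begin{proof}
\step{1}{Placement in time.} Put $t_0=0$. As long as $t_n<T_0$, put $\mu_n=\mu(t_n)$ and $t_{n+1}=t_n+\mu_n^{-1-8\kappa}$, and let $v_n$ be given by Lemma \ref{block} for $\mu_n$. Since $\mu$ is locally bounded, the intervals $[t_n,t_{n+1}]$ cover $[0,T_0)$.

Call $n$ \emph{active} at $t$ if $|t-t_n|\le\mu_n^{-1-5\kappa}$. The function $\mu$ is nondecreasing, and the bound on $\Phi''$ gives $|(\mu^{-2\kappa})'|\le\kappa$. So, for $\mu_*$ large, $\frac12\mu(t)\le\mu_n\le2\mu(t)$ whenever $n$ is active at $t$. Comparing the length of the steps with that of the supports, we find that two indices active at $t$ satisfy
\begin{equation}\label{count}
|n-n'|\le C\mu(t)^{3\kappa}.
\end{equation}

\step{2}{Placement in space.} Let $D$ have center $\xi^*$ and radius $\varrho$. Put $\xi_n=\xi^*+\frac\varrho2\{n\sqrt2\}e_1$, where $\{\cdot\}$ is the fractional part. We have $\operatorname{dist}(j\sqrt2,\mathbb{Z})\ge1/(4j)$ for $j\ge1$. By \eqref{count}, distinct indices active at $t$ satisfy $|\xi_n-\xi_{n'}|\ge c\mu(t)^{-3\kappa}$. For $\mu_*$ large, the closed balls of radius $\mu_n^{-5\kappa}$ around these points are therefore disjoint, and they lie within distance $3\varrho/4$ of $\xi^*$.

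\step{3}{The sum.} Define
\[
y(t,\xi)=\sum_ne^{-\Phi(t_n)-\mu_n^2(t-t_n)}\,v_n(t-t_n,\xi-\xi_n).
\]
The sum is locally finite on $[0,T_0)$. At a given time only active terms contribute, and their supports are disjoint. For an active $n$, Taylor's formula gives
\[
0\le\Phi(t)-\Phi(t_n)-\mu_n^2(t-t_n)\le C\mu(t)^{-8\kappa}\le1 .
\]
Write $\mu=\mu(t)$. The term with $t\in[t_n,t_{n+1}]$ and \eqref{b2} give $\|y\|_p\ge\frac12e^{-\Phi}$ and $\|\cA y\|_p\ge c\mu^2e^{-\Phi}$. From \eqref{b1} and \eqref{count} we get the upper bounds in \eqref{g1}, and
\[
\|(\partial_t-\Delta)y\|_p\le C\mu^{s-5\kappa}e^{-\Phi}.
\]
Finally, \eqref{mom} with $a_0=s/2$ and $a_1=2$ gives
\[
\|\cA^{s/2}y\|_p\ge c\,\|\cA y\|_p^{2-s/2}\|\cA^2y\|_p^{s/2-1}\ge c\mu^{s-3\kappa}e^{-\Phi}.
\]
This proves \eqref{g2} for $\mu_*$ large.
\end{proof}

\begin{cor}\label{ext}
Let $s>1-\underline\beta_p$. For every small $T_0>0$, there is a real function $y\in\mathrm{C}^\infty([0,T_0]\times\overline\Omega)$, supported in $[0,T_0]\times D$, such that $y(t)\ne0$ for $t<T_0$, $y$ vanishes to infinite order at $T_0$, and
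\[
\|(\partial_t-\Delta)y(t)\|_p\le(T_0-t)\|\cA^{s/2}y(t)\|_p .
\]
\end{cor}
\begin{proof}
Take $1-s<\alpha<\underline\beta_p$, so that all large $\mu$ are admissible. Let
\[
\Phi(t)=\frac{(T_0-t)^{1-2/\kappa}}{2/\kappa-1},\qquad\mu(t)=(T_0-t)^{-1/\kappa}.
\]
Then $\Phi''=\frac2\kappa\mu^{2+\kappa}\le\mu^{2+2\kappa}$ for small $T_0$, and Lemma \ref{glue} applies. By \eqref{g1} and Sobolev embedding, all derivatives of $y$ tend to zero uniformly as $t\to T_0$.
\end{proof}

\subsection{The sharp range}
We can now prove the main result of the paper.

\begin{theorem}\label{main}
Let $\Omega\subset\R^d$ be a cube or a smooth bounded domain, and let $1<p<\infty$ and $0\le s\le1$. Consider, with Dirichlet conditions, the inequality
\[
\|y_t-\Delta y\|_p\le L\|(-\Delta)^{s/2}y\|_p .
\]
\begin{enumerate}
\item[(i)] If $\dpp>\frac32-s$, then backward uniqueness fails.
\item[(ii)] Let $\dpp\le\frac32-s$. Backward uniqueness holds if $\Omega$ is a cube and either $d\le2$ or $s\le\frac{d+3}{2d+2}$. It also holds if $\Omega$ is smooth, $d\le6$ and $s=0$.
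\item[(iii)] On a cube, backward uniqueness holds for $s<1-\underline\beta_p$ and fails for $s>1-\underline\beta_p$. H\"older stability holds for $s<1-\overline\beta_p$ and fails for $s>1-\overline\beta_p$.
\item[(iv)] For $d\ge2$, the Bochner--Riesz conjecture in $\R^d$ is true if and only if H\"older stability holds on the cube for $p=\frac{2d}{d-1}$ and every $s\in[0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In (i) we have $s>1-\delta_p\ge1-\underline\beta_p$, so Corollary \ref{ext} applies. Part (ii) and the positive assertions of (iii) follow from Lemmas \ref{upper} and \ref{bar} and Theorem \ref{abs}. (For $d=1$, a smooth domain is a cube.) The first negative assertion of (iii) is Corollary \ref{ext}.

Now let $1-s<\alpha<\overline\beta_p$. Suppose that H\"older stability holds for $L=T=1$ and $\bar t=\frac12$, with exponent $\vartheta$. Fix $M>0$ with $\vartheta e^{M/2}>1$. There are arbitrarily small $\theta$ with $Q_p(\theta)\ge\theta^{-1-\alpha}$. For such $\theta$, every number in $[\theta^{-1/(1-6\kappa)},\theta^{-1/(1-7\kappa)}]$ is admissible. Put
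\[
\Phi(t)=\lambda e^{Mt}\quad\text{on }[0,2),\qquad M\lambda=\theta^{-2/(1-6\kappa)}.
\]
Here $\mu(t)\in[\mu(0),e^M\mu(0)]$ and $\Phi''=M\mu^2$, so Lemma \ref{glue} applies when $\theta$ is small. It gives a solution with $L=1$ such that $\log\|y(t)\|_p=-\lambda e^{Mt}+O(\log\lambda)$, uniformly on $[0,1]$. Take logarithms in the stability estimate, divide by $\lambda$ and let $\theta\to0$. We obtain $e^{M/2}\ge1-\vartheta+\vartheta e^M$, contrary to the choice of $M$. This completes (iii).

Part (iv) follows from (iii) and Lemma \ref{BR}.
\end{proof}

\begin{rem}
The Bochner--Riesz conjecture is a theorem for $d=2$ \cite{CS}, and a proof for $d=3$ is given in the preprint \cite{OA}. In any dimension in which it holds, (iii) gives backward uniqueness and H\"older stability on the cube whenever $s<1$ and $\dpp<\frac32-s$. None of our proofs uses \cite{OA}.
\end{rem}

The threshold is the same for autonomous equations.

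\begin{cor}
Let $\Omega$ be a cube, or a smooth bounded domain with $d\le6$. The solution maps of $x'=\Delta x+f(x)$ are injective for every globally Lipschitz $f:\rL^p(\Omega)\to\rL^p(\Omega)$ if and only if \eqref{range} holds.
\end{cor}
\begin{proof}
If \eqref{range} holds, apply Theorem \ref{main} to the difference of two solutions. Otherwise, take $y$ from Corollary \ref{ext} with $s=0$ and $T_0\le1$. Put $e=y_t-\Delta y$ and $n(t)=\|y(t)\|_p$, so that $\|e(t)\|_p\le n(t)$. Let
\[
H(t,r)=\min\{r/n(t),1\}\,e(t)\quad(t<T_0),\qquad H(T_0,r)=0 .
\]
This map is Lipschitz on $[0,T_0]\times[0,\infty)$, since its partial derivatives are bounded by $\|e'\|_p+|n'|$ and by $1$. Choose a real $\varphi\in\mathrm{C}_c^\infty(\Omega\setminus\overline D)$ with $\int\varphi^2=1$. Let $\mathsf{t}(v)$ be the point of $[0,T_0]$ nearest to $\int v\varphi$. Then
\[
f(v)=\varphi-\mathsf{t}(v)\Delta\varphi+H\big(\mathsf{t}(v),\|\mathbf{1}_Dv\|_p\big)
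\]
is globally Lipschitz. Both $t\varphi$ and $t\varphi+y(t)$ solve the equation on $[0,T_0]$. They differ at $0$ and agree at $T_0$.
\end{proof}

\section{Approximate controllability result for the inclusion}\label{sec5}
In this section, $\X$ is real, separable and reflexive, and $\rU$ is a compact evolution family as in section \ref{pre}.

\begin{Def}
Let $u\in\rL^2(J;\mathbb{U})$. A \emph{mild solution} of \eqref{sys} is a function $x$ with $x_0=\phi$ and $x|_J\in\mathrm{PC}(J;\X)$ such that, for $t\in J$,
\begin{equation}\label{mild}
x(t)=\rU(t,0)\phi(0)+\int_0^t\rU(t,r)\big[\mathbf{1}_{J_0}(r)\rB u(r)+f(r)\big]\dd r+\sum_{\tau_k<t}\rU(t,\tau_k)I_k(x(\tau_k)),
\end{equation}
where $f\in\rL^1(J;\X)$ and $f(t)\in\rF(t,x(t),x_t)$ a.e. The inclusion is \emph{approximately controllable} if, for each $\phi\in\mathcal{B}$, the values $x(T)$ of all mild solutions for all controls form a dense subset of $\X$.
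\end{Def}

Fix a nonnegative function $L\in\rL^\infty(J)$.

\begin{Assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(H1)] The map $\rF:J\times\X\times\mathcal{B}\multimap\X$ has nonempty closed convex values, and $\rF(t,\cdot,\cdot)$ is upper hemicontinuous for a.e.\ $t$.
\item[(H2)] If $x_0\in\mathcal{B}$ and $x|_J\in\mathrm{PC}(J;\X)$, then $t\mapsto\rF(t,x(t),x_t)$ has a measurable selection.
\item[(H3)] There is a nonnegative $\gamma\in\rL^1(J)$ such that, for a.e.\ $t$, we have $\|f\|\le\gamma(t)+L(t)\|v\|$ for all $v\in\X$, $\varphi\in\mathcal{B}$ and $f\in\rF(t,v,\varphi)$.
\item[(H4)] The maps $I_k:\X\to\X$ are continuous and bounded by a constant $C_I$.
\end{enumerate}
\end{Assumption}

The corresponding property of the adjoint state \eqref{adj} is the following.
\begin{enumerate}
\item[(UC)] If $\|g(t)\|\le L(t)\|\psi(t)\|$ a.e.\ on $J$ and $\rB^*\psi=0$ a.e.\ on $J_0$, then $\zeta=0$.
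\end{enumerate}
For $L=0$, this is the usual criterion for the approximate controllability of the linear system. The reduction of a semilinear problem to unique continuation follows the approach of Fabre, Puel and Zuazua \cite{FPZ}. In place of their linearization, we couple the state and the adjoint state, which preserves the convexity required in the multi-valued case.

\begin{theorem}\label{dual}
Every inclusion \eqref{sys} that satisfies Assumption \ref{ass} is approximately controllable if and only if {\rm(UC)} holds.
\end{theorem}
\begin{proof}
For $x$ as in \eqref{mild} and $\psi$ as in \eqref{adj}, Fubini's theorem gives
\begin{align}\label{id}
\langle x(T),\zeta\rangle&=\langle\phi(0),\psi(0)\rangle+\int_{J_0}(u,\rB^*\psi)\dd t+\int_J\big(\langle f,\psi\rangle-\langle x,g\rangle\big)\dd t\nonumber\\
&\quad+\sum_{k}\langle I_k(x(\tau_k)),\psi(\tau_k)\rangle .
\end{align}

\step{1}{Necessity.} Let $(\zeta,g)$ violate (UC), and let $j:J\to\X$ be given by (P3) for $\psi$. Put
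\begin{equation}\label{K}
K(t)v=\frac{\langle v,g(t)\rangle}{\|\psi(t)\|}\,j(t),
\end{equation}
with $K(t)=0$ where $\psi(t)=0$. Then $\|K(t)\|\le L(t)$ and $\langle K(t)v,\psi(t)\rangle=\langle v,g(t)\rangle$ a.e. Take $\rF(t,v,\varphi)=\{K(t)v\}$ and $I_k=0$. By \eqref{id}, all reachable states lie in the hyperplane $\langle x(T),\zeta\rangle=\langle\phi(0),\psi(0)\rangle$.

\step{2}{A coupled problem.} Assume (UC). Fix $\phi$, a target $x^\dagger\in\X$ and $R>0$. Let $\bar L=\|L\|_\infty$ and
\begin{align*}
b_1(t)&=C_0Re^{C_0\bar L(T-t)},\\
b_2(t)&=C_0\big(\|\phi(0)\|+T\|\rB\|^2b_1(0)+\|\gamma\|_1+mC_I\big)e^{C_0\bar Lt}.
\end{align*}
Let $\mathcal{K}$ be the set of $(f,g,\zeta)\in\rL^1(J;\X)\times\rL^1(J;\X^*)\times\X^*$ such that $\|f\|\le\gamma+\bar Lb_2$ and $\|g\|\le\bar Lb_1$ a.e., and $\|\zeta\|\le R$. It is convex, and by (P1) it is compact and metrizable in the weak topology.

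Given a point of $\mathcal{K}$, define $\psi$ by \eqref{adj}. Then define $x$ by \eqref{mild} with $u=\rB^*\psi$, successively on the intervals between the impulses. Integration gives $\|\psi(t)\|\le b_1(t)$ and $\|x(t)\|\le b_2(t)$. Let $\Gamma(f,g,\zeta)$ be the set of $(\tilde f,\tilde g,\tilde\zeta)$ such that
\begin{gather*}
\tilde f(t)\in\rF(t,x(t),x_t)\quad\text{a.e.},\\
\|\tilde g(t)\|\le L(t)\|\psi(t)\|\quad\text{a.e.},\qquad\int_J\langle x,\tilde g\rangle\dd t=-\int_JL\|x\|\|\psi\|\dd t,\\
\|\tilde\zeta\|\le R,\qquad\langle x^\dagger-x(T),\tilde\zeta\rangle=R\|x^\dagger-x(T)\| .
\end{gather*}
This is a convex subset of $\mathcal{K}$. It is nonempty by (H2), (P3) and the Hahn--Banach theorem.

\step{3}{The graph of $\Gamma$ is closed.} Let $(f_n,g_n,\zeta_n)\rightharpoonup(f,g,\zeta)$ in $\mathcal{K}$. By Lemma \ref{comp}, $\psi_n(t)\to\psi(t)$ boundedly for $t<T$. The same lemma, the continuity of the $I_k$ and induction on $k$ give $x_n\to x$ uniformly on $J$. By \eqref{phase}, $(x_n)_t\to x_t$ in $\mathcal{B}$. Now the two pointwise conditions in the definition of $\Gamma$ pass to weak limits by (H1) and (P2). The two equalities pass to the limit because $x_n$ converges uniformly. By Theorem \ref{fix}, $\Gamma$ has a fixed point. The corresponding function $x=x^R$ is a mild solution of \eqref{sys}.

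\step{4}{The limit $R\to\infty$.} At the fixed point, (H3) gives $\int_J(\langle f,\psi\rangle-\langle x,g\rangle)\dd t\ge-\int_J\gamma\|\psi\|\dd t$. Write $(\zeta_R,g_R,\psi_R)=R^{-1}(\zeta,g,\psi)$. Then \eqref{id} yields
\begin{align}\label{key}
\|x^\dagger-x^R(T)\|+R\int_{J_0}\|\rB^*\psi_R\|^2\dd t&\le\langle x^\dagger,\zeta_R\rangle+\|\phi(0)\|\|\psi_R(0)\|\nonumber\\
&\quad+\int_J\gamma\|\psi_R\|\dd t+C_I\sum_k\|\psi_R(\tau_k)\| .
\end{align}
The quantities $\zeta_R$, $g_R$ and $\psi_R$ are uniformly bounded. Along a sequence $R\to\infty$, we have $\zeta_R\rightharpoonup\zeta_\infty$ and $g_R\rightharpoonup g_\infty$. By Lemma \ref{comp}, $\psi_R(t)$ converges to the corresponding adjoint state $\psi_\infty(t)$ for $t<T$. By (P2), $\|g_\infty\|\le L\|\psi_\infty\|$ a.e. The right hand side of \eqref{key} is bounded, so $\rB^*\psi_\infty=0$ a.e.\ on $J_0$.

Now (UC) gives $\zeta_\infty=0$, and Gronwall's inequality gives $\psi_\infty=0$. Hence the right hand side of \eqref{key} tends to zero, and $x^R(T)\to x^\dagger$ along the sequence.
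\end{proof}

\section{Application}\label{sec6}
We consider the $d$-dimensional form of the example in \cite{AMD}.

\begin{Ex}\label{ex}
Let $\Omega$ be a cube, or a smooth bounded domain with $d\le6$. Let $\X=\rL^p(\Omega;\R)$ with $1<p<\infty$, and let $\mathrm{A}(t)=a(t)\Delta$ with Dirichlet conditions, where $a:J\to(0,\infty)$ is H\"older continuous. The evolution family
\[
\rU(t,r)=\exp\Big(-\Big(\int_r^ta\Big)\cA\Big)
\]
is compact. Let $J_0=(T_1,T_2)$ with $0\le T_1<T_2<T$. We assume that the linear system ($\rF=\{0\}$, $I_k=0$) is approximately controllable.

For instance, let $\omega\subset\Omega$ be open and nonempty, $\mathbb{U}=\mathrm{H}_0^n(\omega)$ with $n>d/2$, and let $\rB$ be extension by zero. The assumption then holds because solutions of the heat equation are analytic in space. If $\omega=\Omega$, then $\rB$ has dense range.
\end{Ex}

\begin{theorem}\label{appl}
In Example \ref{ex}, the following statements are equivalent:
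\begin{enumerate}
\item[(i)] $\dpp\le\frac32$;
\item[(ii)] the inclusion \eqref{sys} is approximately controllable whenever Assumption \ref{ass} holds with some $L\in\rL^\infty(J)$ that vanishes on $J_0$.
\end{enumerate}
If $\rB$ has dense range, the equivalence also holds without the requirement that $L$ vanishes on $J_0$.

If {\rm(i)} fails, then for every $\varepsilon>0$ there is a H\"older continuous map $K:J\to\mathcal{L}(\X)$ such that $x'=a(t)\Delta x+K(t)x+\mathbf{1}_{J_0}\rB u$ is not approximately controllable for any $\rB$. The operators $K(t)$ have rank at most one and norm at most $\varepsilon$, and they vanish for $t\le T-\varepsilon$.
\end{theorem}
\begin{proof}
Put $r(t)=\int_t^Ta$. The substitution $\psi(t)=y(r(t))$, $g(t)=a(t)e(r(t))$ turns \eqref{adj} into the equation $y'-\Delta y=e$ in $\rL^{p'}(\Omega)$, with $y(0)=\zeta$. Condition (i) is the same for $p$ and $p'$.

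\step{1}{Sufficiency.} Assume (i), and let $\psi$ be as in (UC). We claim that $\psi(T_2)=0$. If $\rB$ has dense range, then $\psi=0$ on $J_0$, and the claim follows by continuity. If $L=0$ on $J_0$, then $\psi(t)=\rU(T_2,t)^*\psi(T_2)$ on $J_0$. So $\rB^*e^{-r\cA}\psi(T_2)=0$ for $r$ in an interval, and by analyticity for all $r>0$. In particular, $\rB^*\rU(T,t)^*\psi(T_2)=0$ on $J_0$. The approximate controllability of the linear system now gives the claim.

The function $y$ satisfies $\|y'-\Delta y\|_{p'}\le\|L/a\|_\infty\|y\|_{p'}$ and vanishes at $r(T_2)$. By Theorem \ref{main}(ii), $\zeta=y(0)=0$. Thus (UC) holds, and Theorem \ref{dual} applies.

\step{2}{Necessity.} Suppose that (i) fails. We may assume that $\varepsilon<T-T_2$. Take $y$ from Corollary \ref{ext} for the exponent $p'$ and $s=0$, with $T_0\le r(T-\varepsilon)$ and $T_0\max a\le\varepsilon$, and extend it by zero beyond $T_0$. The corresponding adjoint state vanishes for $t\le T-\varepsilon$, hence on $J_0$, while $\zeta\ne0$. By Step (1) of the proof of Theorem \ref{dual}, the operators \eqref{K} confine the reachable states to a hyperplane, whatever $\rB$ is.

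\step{3}{Properties of $K$.} Let $\sigma=T_0-r(t)$. For $\sigma\le0$ we have $K(t)=0$. For $\sigma>0$,
\[
K(t)v=a(t)\,\langle v,\bar e\rangle\,|\bar y|^{p'-2}\bar y,\qquad\bar y=\frac{y}{\|y\|_{p'}},\quad\bar e=\frac{y'-\Delta y}{\|y\|_{p'}},
\]
where $y$ is evaluated at $T_0-\sigma$. Since $\|\bar e\|_{p'}\le\sigma$, we get $\|K(t)\|\le\varepsilon$.

By \eqref{g1}, the derivatives of $\bar y$ and $\bar e$ are $O(\sigma^{-N})$ for some $N\ge1$. Let $0<\sigma<\sigma'\le T_0$. If $\sigma'-\sigma\ge\sigma^{2N}$, both values of $K/a$ have norm at most $\sigma'\le C(\sigma'-\sigma)^{1/(2N)}$. Otherwise, $\bar y$ and $\bar e$ change by at most $C(\sigma'-\sigma)^{1/2}$. The duality mapping $\bar y\mapsto|\bar y|^{p'-2}\bar y$ is H\"older continuous from the unit sphere of $\rL^{p'}$ to $\rL^p$. Hence $K$ is H\"older continuous.
\end{proof}

\begin{rem}
The adjoint state in Step (2) is supported in the ball $D$. Suppose that the control acts in an open set $\omega$ disjoint from $D$, as in Example \ref{ex}, and is never switched off. Then $x'=a(t)\Delta x+K(t)x+\rB u$ is approximately controllable on $[0,T-\varepsilon]$, but not on $[0,T]$. In the range \eqref{range}, backward uniqueness excludes such a loss for every continuous $K:J\to\mathcal{L}(\X)$.
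\end{rem}

\section{Conclusions}
We proved a resolvent criterion for backward uniqueness in Banach spaces, and constructed solutions of the perturbed heat equation that vanish in finite time when the resolvent in $\rL^p$ grows too fast. On cubes, and on smooth bounded domains of dimension at most six, the two results meet at $\dpp=\frac32$. The same threshold decides whether impulsive functional heat inclusions of linear growth inherit approximate controllability in the setting of Theorem \ref{appl}. So the choice of the Banach space changes the answer once the nonlinearity is allowed to grow.

Two cases are not fully decided here. We have not proved that \eqref{range} is sufficient on general smooth domains with $d\ge7$. On cubes with $d\ge3$ and $s>\frac{d+3}{2d+2}$, our answer is expressed through the exponents $\underline\beta_p$ and $\overline\beta_p$, and it leaves out the borderline value of $s$.

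\begin{thebibliography}{99}
\bibitem{AN1} S. Agmon and L. Nirenberg, Properties of solutions of ordinary differential equations in Banach space, \emph{Comm. Pure Appl. Math.} \textbf{16} (1963), 121--239.
\bibitem{AN2} S. Agmon and L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, \emph{Comm. Pure Appl. Math.} \textbf{20} (1967), 207--229.
\bibitem{AMD} S. Arora, M. T. Mohan and J. Dabas, Existence and approximate controllability of non-autonomous functional impulsive evolution inclusions in Banach spaces, \emph{J. Differential Equations} \textbf{307} (2022), 83--113.
\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.
\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, \emph{Arch. Rational Mech. Anal.} \textbf{50} (1973), 10--25.
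\bibitem{CS} L. Carleson and P. Sj\"olin, Oscillatory integrals and a multiplier problem for the disc, \emph{Studia Math.} \textbf{44} (1972), 287--299.
\bibitem{CJ} A.-E. Christensen and J. Johnsen, Final value problems for parabolic differential equations and their well-posedness, arXiv:1707.02136.
\bibitem{Co} A. C\'ordoba, A note on Bochner--Riesz operators, \emph{Duke Math. J.} \textbf{46} (1979), 505--511.
\bibitem{dL} K. de Leeuw, On $L_p$ multipliers, \emph{Ann. of Math.} \textbf{81} (1965), 364--379.
\bibitem{DP} D. Del Santo and M. Prizzi, Backward uniqueness for parabolic operators whose coefficients are non-Lipschitz continuous in time, \emph{J. Math. Pures Appl.} \textbf{84} (2005), 471--491.
\bibitem{DU} J. Diestel and J. J. Uhl, \emph{Vector Measures}, American Mathematical Society, 1977.
\bibitem{EV} L. Escauriaza and L. Vega, Carleman inequalities and the heat operator II, \emph{Indiana Univ. Math. J.} \textbf{50} (2001), 1149--1169.
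\bibitem{FPZ} C. Fabre, J.-P. Puel and E. Zuazua, Approximate controllability of the semilinear heat equation, \emph{Proc. Roy. Soc. Edinburgh Sect. A} \textbf{125} (1995), 31--61.
\bibitem{Gl} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, \emph{Proc. Amer. Math. Soc.} \textbf{3} (1952), 170--174.
\bibitem{JAM} J. Jindal, S. Arora and M. T. Mohan, Approximate controllability of neutral integro-differential inclusions associated with hemivariational inequalities in Banach spaces with uniformly convex dual, arXiv:2610.33634.
\bibitem{KRS} C. E. Kenig, A. Ruiz and C. D. Sogge, Uniform Sobolev inequalities and unique continuation for second order constant coefficient differential operators, \emph{Duke Math. J.} \textbf{55} (1987), 329--347.
\bibitem{KT} H. Koch and D. Tataru, Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients, arXiv:0704.1349.
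\bibitem{Ku} I. Kukavica, Log-log convexity and backward uniqueness, \emph{Proc. Amer. Math. Soc.} \textbf{135} (2007), 2415--2421.
\bibitem{KX} I. Kukavica and Q. Xu, Quantitative decay for linear parabolic equations, arXiv:2609.30630.
\bibitem{KL} Y. Kwon and S. Lee, Sharp resolvent estimates outside of the uniform boundedness range, \emph{Comm. Math. Phys.} \textbf{374} (2020), 1417--1467; arXiv:1810.09740.
\bibitem{LM} J.-L. Lions and B. Malgrange, Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques, \emph{Math. Scand.} \textbf{8} (1960), 277--286.
\bibitem{Ma} N. I. Mahmudov, Approximate controllability of semilinear deterministic and stochastic evolution equations in abstract spaces, \emph{SIAM J. Control Optim.} \textbf{42} (2003), 1604--1622.
\bibitem{Mi} K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients, \emph{Arch. Rational Mech. Anal.} \textbf{54} (1974), 105--117.
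\bibitem{Na} K. Naito, Controllability of semilinear control systems dominated by the linear part, \emph{SIAM J. Control Optim.} \textbf{25} (1987), 715--722.
\bibitem{OA} OpenAI, Bochner--Riesz multipliers in three dimensions, preprint (2026), \url{github.com/openai/math}.
\bibitem{Pl} A. Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.} \textbf{11} (1963), 95--100.
\bibitem{SS} H. F. Smith and C. D. Sogge, On the $L^p$ norm of spectral clusters for compact manifolds with boundary, \emph{Acta Math.} \textbf{198} (2007), 107--153.
\end{thebibliography}
\end{document}
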